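\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\PO}{\texttt{PO}}
\newcommand{\SFE}{\texttt{SFE}}
\newcommand{\SPO}{\texttt{SPO}}

\title{Long-term Impact Beyond Single Peaks:\\ Optimal Policy Regret and a Universal Allocation Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a resource is allocated repeatedly, each allocation can change what its recipient returns in the future. Rested bandits model this by giving each of $N$ arms an unknown reward curve over its number of pulls. Existing guarantees treat one shape at a time: decreasing, increasing and concave, or single-peaked. We treat every class of curves that contains the constants and lets any curve level off at any point. The curves may rise and fall any number of times. For each such class we determine the minimax policy regret, up to universal constants and a factor of two in the horizon $T$, under arbitrary noise of bounded variance. An optimistic policy attains it, and needs to know only one number about the class. We then turn to competitive ratios, which remain meaningful when regret is linear. With noise-free rewards and twice as many rounds, a single policy that knows nothing about the class is within $O(\log N)$ of the best ratio for every such class, and this factor is necessary. For single-peaked bandits we show that the optimal ratio is $\Theta(\sqrt N+N/T)$.
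\end{abstract}

\section{Introduction}

Decisions about loans, education or public funding change the people and communities they concern. Consider a planner who funds one of several communities in each period. Some communities pay off at once and then saturate. Others need sustained support before they grow, and some grow, suffer a setback and recover. The planner learns about a community only by funding it. How long should the planner keep supporting a community whose returns are currently poor?

Lindner, Heidari and Krause~\cite{lindner} studied this question through \emph{policy regret}, the loss relative to the best sequence of allocations. They assumed that each reward curve rises concavely and then falls. Their guarantee for the algorithm \SPO{} is that regret is sub-linear when observations are noise-free, the curves are fixed and the horizon tends to infinity. They asked for bounds under arbitrary noise, for instance-specific bounds and for the limits of optimism, and they noted that their model excludes curves that recover after falling.

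Behind these questions lies a more general one: \emph{given what is known about how rewards evolve, how well can a decision-maker do, and with which policy?} We answer it whenever that knowledge does not rule out that a curve is flat or levels off. We call such classes of curves \emph{plateau-closed} (Section~\ref{sec:model}).

\paragraph{Technical findings.}
We define an explicit quantity $D_T$ that measures how much growth a class can hide behind a period of losses. For every plateau-closed class, the minimax policy regret has order
\[
D_T+\min\{T,\;N+\sigma\sqrt{NT}\},
\]
up to a factor of two in the horizon, where $\sigma^2$ bounds the noise variance. It is attained by \emph{Patient Optimism} (\PO), which also has a finite-time bound on every individual instance (Section~\ref{sec:po}). We then introduce \emph{Self-Financed Exploration} (\SFE), which uses no knowledge of the curves. Given twice as many rounds, it is within $O(\log N)$ of what can be guaranteed by a policy that is told the exact curves of the best arms, but not their labels. It is therefore within $O(\log N)$ of the optimal competitive ratio for all plateau-closed classes at once, and no policy improves the order of this factor (Section~\ref{sec:sfe}). Finally, we derive sharp regret rates and the optimal competitive ratio for single-peaked bandits (Section~\ref{sec:sp}).

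\paragraph{Broader implications.}
The results quantify the worst-case value of domain knowledge. For policy regret, all that matters about a class is one number, which says how much loss to tolerate before giving up on an arm. For the competitive ratio, knowing the class is worth at most a logarithmic factor and a doubling of the horizon. The results also locate the limits of optimism. Deterministic optimism is minimax optimal for regret, but it is polynomially suboptimal for the competitive ratio.

\subsection{Related Work}

Policy regret was introduced by Arora, Dekel and Tewari~\cite{arora}. Heidari, Kearns and Roth~\cite{heidari} studied it for decreasing curves and for increasing concave curves, and \cite{lindner} joined the two shapes. For decreasing curves with sub-Gaussian noise, known as rotting bandits~\cite{levine}, Seznec et al.~\cite{seznec19,seznec20} obtained regret $\tilde O(\sqrt{NT})$. For increasing concave curves, Metelli et al.~\cite{metelli} and Fiandri et al.~\cite{fiandri} obtained $\tilde O(T^{2/3})$ plus a term that depends on the increments, together with lower bounds. These analyses rely on the particular shape. Our upper bound holds for arbitrary curves, and our lower bound for every plateau-closed class.

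A second line of work studies competitive ratios for increasing concave curves. Patil et al.~\cite{patil} showed that the deterministic ratio is $\Theta(N)$. Blum and Ravichandran~\cite{blum} proved randomized bounds of $\Omega(\sqrt N)$ and $O(\sqrt N\log N)$, and Blum et al.~\cite{blum2} refined the guarantees according to curvature. Li~\cite{li} removed the logarithm, obtained $\Theta(\sqrt N+N/T)$, and studied adaptation to unknown scale, curvature and horizon. In that setting the optimal policy uses one arm, and an arm that looks good stays good. Both properties already fail for single-peaked curves.

We build on several known ideas. Minimizing an upper confidence bound over windows comes from~\cite{seznec20}. Scaling exploration by $T/N$ follows~\cite{audibert}, truncating heavy-tailed observations follows~\cite{heavy}, and our noise analysis uses the statistic of Page~\cite{page}. Analyzing index policies through a falling price per pull goes back to Gittins and Weber~\cite{gittins,weber}, and pricing the budget constraint to Whittle~\cite{whittle}. Hiding a good arm among copies that level off is the construction of~\cite{patil,blum}; we extend it to many depths and arbitrary curves. Paying a logarithm to hedge over depths is familiar from universal restarts and Hyperband~\cite{luby,hyperband}. Probing $\sqrt N$ random arms is in the spirit of the probe-and-commit algorithm of~\cite{li}.

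\section{The Plateau-Closed Bandit Setting}\label{sec:model}

There are $N\ge2$ arms and $T\ge1$ rounds. Arm $i$ has a reward curve $f_i:\{1,2,\dots\}\to[0,1]$, with cumulative reward $F_i(n)=\sum_{s\le n}f_i(s)$. The $n$-th pull of arm $i$ reveals $f_i(n)+\varepsilon_i(n)$. Conditionally on the earlier noise terms of the same arm, $\varepsilon_i(n)$ has mean zero and variance at most a known $\sigma^2\ge0$. Nothing else is assumed about the noise.

A policy, possibly randomized, that pulls arm $i$ exactly $n_i$ times in $T$ rounds earns $r_T=\sum_iF_i(n_i)$. The best achievable reward on the instance $\ff=(f_1,\dots,f_N)$ is
\[
\OPT_T=\max_{n_1+\dots+n_N=T}\ \sum_iF_i(n_i),
\]
and $(n_i^*)$ denotes a fixed maximizer. The \emph{policy regret} is $\OPT_T-\E r_T$.

For a class $\cF$ of curves, the \emph{minimax policy regret} $R_T^*(\cF)$ is the infimum over policies of the supremum of the regret over $\ff\in\cF^N$ and admissible noise. The \emph{optimal competitive ratio} $C_T^*(\cF)$ is the infimum of all $C$ for which some policy has $\E r_T\ge\OPT_T/C$ on every noise-free instance in $\cF^N$.

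\begin{definition}[Plateau-closed class]
The \emph{plateau} of $f$ at $n\ge1$ is the curve $f^{[n]}(s)=f(\min\{s,n\})$. A class is \emph{plateau-closed} if it contains all constant curves and all plateaus of its members.
\end{definition}

Following~\cite{lindner}, a curve is \emph{single-peaked} if it is nondecreasing and concave up to a tipping point, possibly infinite, and nonincreasing from there on. The single-peaked curves form a plateau-closed class. So do the nonincreasing curves, the nondecreasing concave curves, the curves with at most $k$ peaks, and the curves that obey given bounds on their absolute increments or total variation. Unions and intersections preserve the property. A plateau-closed class need not be convex.

\section{PO: An Algorithm with Optimal Policy Regret}\label{sec:po}

Suppose that each pull could earn $\lambda$ elsewhere. The \emph{surplus} of a curve $f$ at price $\lambda$, and its running maximum, are
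\[
H^\lambda(n)=F(n)-\lambda n,\qquad \bar H^\lambda(n)=\max_{0\le a\le n}H^\lambda(a).
\]
We call $\bar H^\lambda(n)-H^\lambda(n)$ the \emph{dip} at $n$. It is the loss from not having stopped earlier. We measure losses and gains in units of
\[
u(n)=\frac1N+\frac nT ,
\]
which sums to $2$ over any allocation of $T$ pulls.

\begin{definition}[Hidden growth]
For $\rho\ge0$, let $G_f(\rho)$ be the least $G\ge0$ such that, for all $\lambda\in\mathbb R$ and $0\le n\le b\le T$,
\begin{equation}\label{eq:G}
\bar H^\lambda(n)-H^\lambda(n)>\rho\,u(n)\quad\Longrightarrow\quad H^\lambda(b)-\bar H^\lambda(n)\le G\,u(b).
\end{equation}
For a class $\cF$, let
\[
D_T(\cF)=\min_{\rho\ge0}\Big\{\rho+\sup_{f\in\cF}G_f(\rho)\Big\}.
\]
\end{definition}

Thus $G_f(\rho)$ measures the largest gain that lies behind a dip deeper than $\rho$. The minimum is attained because $\sup_fG_f$ is nonincreasing and right-continuous.

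\PO{} (Algorithm~\ref{alg:po}) takes a \emph{patience} $\rho$. The index of an arm is the highest price, up to $1$, at which its observed dips have never exceeded an allowance.

\begin{algorithm}[ht]
\caption{Patient Optimism (\PO) with patience $\rho$.}\label{alg:po}
\begin{algorithmic}
\State $c\gets1+\sigma\sqrt{T/N}$, \quad $w(s)\gets(\rho+10cN)\,u(s)$ for all $s$, \quad $n_i\gets0$ for all $i$
\For{$t=1,\dots,T$}
\State pull an arm $i$ that maximizes $I_i(n_i)$, where $I_i(0)=1$ and
\Statex \hfil $\displaystyle I_i(n)=\min\Big\{1,\ \min_{0\le a<s\le n}\frac{Y_i(a+1)+\dots+Y_i(s)+w(s)}{s-a}\Big\}$
\State $n_i\gets n_i+1$
\State $Y_i(n_i)\gets$ the observation, projected onto $[-c,1+c]$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Our first bound is instance-specific and assumes nothing about shape. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:upper}
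For all curves $f_1,\dots,f_N$ and every $\rho\ge0$, the policy regret of \PO{} is at most
\[
2\rho+2\max_iG_{f_i}(\rho)+49\big(N+\sigma\sqrt{NT}\big).
\]
\end{theorem}

The proof takes the largest final index as a price and splits the regret of each arm in two. The loss from pulling the arm too long is bounded by the allowance. The loss from leaving it too early is bounded by its hidden growth. The next theorem shows that no policy can balance these losses substantially better.

\begin{theorem}[Minimax policy regret]\label{thm:minimax}
Let $\cF$ be plateau-closed, and let $V_T=\min\{T,\,N+\sigma\sqrt{NT}\}$. Then
\[
R_T^*(\cF)\le2D_T(\cF)+49V_T,\qquad R_{2T}^*(\cF)\ge\max\Big\{\frac{D_T(\cF)}6,\ \frac{V_T}{16}\Big\}.
\]
\PO{} attains the upper bound. If all curves in $\cF$ are single-peaked, the lower bound also holds for $R_T^*(\cF)$.
\end{theorem}

In particular, for fixed $N$ and $\sigma$, a plateau-closed class has sub-linear minimax policy regret \emph{if and only if} $D_T(\cF)=o(T)$. Noise contributes only the term that it already contributes in stationary bandits.

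\section{SFE: One Policy for Every Class}\label{sec:sfe}

When $D_T$ is of order $T$, the natural goal is to secure as large a fraction of $\OPT_T$ as possible. In this section observations are noise-free, as in~\cite{patil,blum}.

We let each arm pay for its own exploration. At price $\lambda>0$, an arm starts with a budget of $T/N$ pulls and is credited $1/\lambda$ pulls per unit of expected reward. It reaches its $n$-th pull only with the probability that its budget could pay for. Formally, set $P^\lambda(0)=1$ and $B^\lambda(0)=T/N$, and for $1\le n\le T$ set
\begin{equation}\label{eq:rec}
P^\lambda(n)=\min\Big\{P^\lambda(n-1),\frac{B^\lambda(n-1)}n\Big\},\qquad
B^\lambda(n)=B^\lambda(n-1)+\frac{P^\lambda(n)f(n)}\lambda .
\end{equation}
The \emph{earnings} of the curve are $W_f(\lambda)=\sum_{n\le T}P^\lambda(n)f(n)$. By induction, $P^\lambda(n)$ and $B^\lambda(n)$ are continuous and nonincreasing in $\lambda$, and $1/N\le P^\lambda(n)\le1$. Moreover, $P^\lambda(n)$ depends only on the first $n-1$ rewards.

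\begin{definition}[Self-financed value]
For a list of curves $f_1,\dots,f_k$, let $\Lambda_T(f_1,\dots,f_k)=\lambda T$, where $\lambda>0$ is the unique solution of $\sum_iW_{f_i}(\lambda)=\lambda T$. If all the curves vanish on $\{1,\dots,T\}$, let $\Lambda_T=0$.
\end{definition}

Here $N$ stays fixed in \eqref{eq:rec}, so adding curves to the list cannot decrease $\Lambda_T$. \SFE{} (Algorithm~\ref{alg:sfe}) does not know the price that solves this equation. It lowers the price until time runs out.

\begin{algorithm}[ht]
\caption{Self-Financed Exploration (\SFE).}\label{alg:sfe}
\begin{algorithmic}
\State draw $U_1,\dots,U_N$ independently and uniformly from $[0,\,4\ln(eN)]$; \quad $n_i\gets0$ for all $i$
\For{$t=1,\dots,2T$}
\State $J_i\gets\sup\{\lambda>0:P_i^\lambda(n_i+1)\ge U_i\}$ for all $i$ \Comment{$J_i=0$ if $n_i\ge T$ or the set is empty}
\State pull an arm $i$ that maximizes $J_i$, and set $n_i\gets n_i+1$
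\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Analysis}

\begin{theorem}\label{thm:sfe}
On every instance $\ff$, \SFE{} earns $\E r_{2T}\ge\Lambda_T(\ff)/(8\ln(eN))$.
\end{theorem}

The main step is a converse that holds for each list of curves separately.

\begin{theorem}\label{thm:hide}
Let $f_1,\dots,f_k$ be arbitrary curves, with $k\le N/2$. They can be completed to $N$ arms, using only their own plateaus and zero curves, so that the following holds. If the arms are labeled uniformly at random, every policy has $\E r_T\le25\,\Lambda_T(f_1,\dots,f_k)$.
\end{theorem}

A decision-maker who is promised that these exact curves are present therefore cannot guarantee more than $25\Lambda_T$. Without being told them, \SFE{} earns $\Lambda_T/(8\ln(eN))$ on every instance that contains them. The proof reads the hard instance off the recursion~\eqref{eq:rec}. Decoys level off where $P^\lambda$ drops, and the number that remain is inversely proportional to the budget $B^\lambda$.

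\begin{theorem}[Universality]\label{thm:universal}
For every plateau-closed class $\cF$ and every $\ff\in\cF^N$, \SFE{} earns
\begin{equation}\label{eq:univ}
\E r_{2T}\ge\frac{\OPT_T}{K\,C_T^*(\cF)},\qquad\text{with } K=600\ln(eN).
\end{equation}
If $T\ge2N$, any policy that satisfies \eqref{eq:univ} for all plateau-closed classes has $K\ge\ln(N/4)/128$.
\end{theorem}

\section{Applications to Single-Peaked Bandits}\label{sec:sp}

\paragraph{Fixed instances.}
Single-peaked curves converge. The next statement therefore extends the asymptotic guarantee of~\cite{lindner} to noisy observations and to any number of peaks.

\begin{corollary}\label{cor:fixed}
For fixed $N$, $\sigma$ and convergent curves $f_1,\dots,f_N$, \PO{} with $\rho=\sqrt T$ has policy regret $o(T)$.
\end{corollary}

\paragraph{Sharp rates.}
For $0<\alpha<1$, let $\cF_\alpha$ be the class of curves with $f(s)-f(n)\le n^{-\alpha}$ for all $s>n$. This limits the remaining growth and places no limit on falls.

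\begin{corollary}\label{cor:rates}
Let $T\ge8N$. The minimax policy regret is $\Theta(\min\{T,\,A+\sigma\sqrt{NT}\})$, where
\begin{enumerate}
\item $A=N$ for nonincreasing curves;
\item $A=N\bar m$ for single-peaked curves with tipping point at most $\bar m$, where $8\le\bar m\le T$;
\item $A=N^\alpha T^{1-\alpha}$ for $\cF_\alpha$, for its single-peaked members, and for its nondecreasing concave members. Here the constants depend on $\alpha$.
\end{enumerate}
\end{corollary}

The first rate removes the logarithms and the sub-Gaussian assumption from~\cite{seznec19,seznec20} when the horizon is known. The third shows that the $T^{2/3}$ term in the upper bounds of~\cite{metelli,fiandri} is avoidable on $\cF_\alpha$ when $\alpha>1/3$. The second shows that the full single-peaked class has linear minimax regret. For that class we determine the competitive ratio, with no logarithm and no extra rounds.

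\begin{theorem}\label{thm:sp}
For the class of all single-peaked curves and all $N$ and $T$,
\[
\tfrac14\max\{\sqrt N,\,N/T\}\le C_T^*\le512\max\{\sqrt N,\,N/T\}.
\]
\end{theorem}

So allowing rewards to fall does not change the order of the ratio found in~\cite{li}, even though the optimal policy may now use many arms.

\paragraph{Limits of optimism.}
\PO{} and \SPO{} are deterministic, so on long horizons their competitive ratio is $\Omega(N)$ by~\cite{patil}. This is a factor of order $\sqrt N$ above Theorem~\ref{thm:sp}.

For regret, the form of optimism matters. \SPO{} extrapolates the last increment of each arm linearly, capped at $1$, over the remaining rounds. Take $\sigma=0$, $f_1\equiv\frac12$ and $f_2(n)=\frac14(1-n^{-\alpha})$. The last increment of arm $2$ is at least $\frac\alpha4n^{-1-\alpha}$. While $t\le T/2$ and $n^{1+\alpha}\le\alpha T/16$, this is at least $2/(T-t)$, so the extrapolation averages at least $\frac34$ and \SPO{} prefers arm $2$. Each such pull loses at least $\frac14$. The regret of \SPO{} on $\cF_\alpha$ is thus $\Omega(T^{1/(1+\alpha)})$, polynomially above the optimal $T^{1-\alpha}$.\footnote{The appendix of~\cite{lindner} argues that, for large $T$, suboptimal arms receive no pulls after the initial phase. This example contradicts that intermediate claim, though not sub-linearity. Our proofs use no result from~\cite{lindner}.}

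\section{Conclusion}

For classes of curves that may level off, the minimax policy regret is governed by the growth that can hide behind a dip, and an optimistic policy attains it. The competitive ratio is governed, up to a logarithm and a doubled horizon, by the reward that arms can finance from their own earnings. One policy secures that reward, up to the same logarithm, without knowing the class.

\paragraph{Limitations.}
The lower bounds need plateau-closure. For example, noise-free linear curves can be learned from two pulls per arm, although their hidden growth can be large. The general theorems compare horizons $T$ and $2T$. To be minimax optimal, \PO{} needs $T$, $\sigma$ and the patience suited to the class. The competitive results are noise-free, and we have not optimized constants or run experiments.

\paragraph{Future work.}
Open directions include (1) a formula for $C_T^*(\cF)$ that is tight up to constants, (2) competitive ratios under noise for general classes, and (3) models in which funding one community changes the rewards of others.

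\appendix
\section{Proofs}\label{app:proofs}

\subsection{Controlling the Noise}

Let $m=T/N$, so that $c=1+\sigma\sqrt m$ and $cN\,u(s)=c(1+s/m)$. Fix an arm and define its projected observations $Y(s)$ for all $s\le T$, whether or not the pulls are made. Write $\err(a,s)=\sum_{a<r\le s}(Y(r)-f(r))$.

\begin{lemma}\label{lem:noise}
There are random variables $X,Z\ge0$ with $\E X\le2$ and $\E Z\le21$ such that, for all $0\le a<s\le T$,
\[
-10c\,(1+s/m)-cZ\,(s-a)/m\ <\ \err(a,s)\ \le\ c\,(X+5s/m).
\]
\end{lemma}

\begin{proof}
Projection moves an observation by at most $(|\varepsilon|-c)_+\le\varepsilon^2/(4c)$. Since $\sigma^2\le c^2/m$, the conditional mean of $Y(s)$ is within $c/(4m)$ of $f(s)$. Let $\xi(s)$ be $Y(s)$ minus its conditional mean, divided by $c$, and let $S(s)=\sum_{r\le s}\xi(r)$. Then
\begin{equation}\label{eq:bias}
\big|\err(a,s)-c\,(S(s)-S(a))\big|\le cs/(4m).
\end{equation}
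We have $|\xi(s)|\le3$. Its conditional variance is at most $1/m$, because $|Y(s)-f(s)|\le|\varepsilon(s)|$. For $\eta>0$ put $\psi(\eta)=(e^{3\eta}-1-3\eta)/9$. The inequality $e^{\eta x}\le1+\eta x+\psi(\eta)x^2$ for $x\le3$ gives
\begin{equation}\label{eq:mgf}
\E\big[e^{\pm\eta\xi(s)}\mid\text{past}\big]\le e^{\psi(\eta)/m}.
\end{equation}

\emph{Upper bound.} Let $X_\pm=\max_{0\le s\le T}(\pm S(s)-2s/m)$. Since $\psi(1)<2$, the maximal inequality for nonnegative supermartingales gives $\Pr(X_\pm\ge x)\le e^{-x}$. So $X=X_++X_-$ has mean at most $2$, and $S(s)-S(a)\le X+4s/m$. Now apply \eqref{eq:bias}.

\emph{Lower bound.} Fix $z\ge e^3$ and let $\eta=\frac13\ln z\ge1$, so that $\psi(\eta)\le\eta z$. Define
\[
Q(s)=\max_{0\le a\le s}\big(S(a)-S(s)-z(s-a)/m\big).
\]
Then $Q(0)=0$ and $Q(s)=(Q(s-1)-\xi(s)-z/m)_+$. The function $\Phi(x)=e^{\eta x}-1-\eta x$ satisfies $0\le\Phi(x_+)\le\Phi(x)$. Hence \eqref{eq:mgf} gives
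\[
\E[\Phi(Q(s))\mid\text{past}]\le e^{\eta Q(s-1)}-1-\eta Q(s-1)+\eta z/m=\Phi(Q(s-1))+\eta z/m .
\]
For integers $j\ge1$ we have $\Phi(9j)\ge z^{3j}/2$. Optional stopping therefore yields
\[
\Pr\big(Q(s)\ge9j\text{ for some }s\le\min\{jm,T\}\big)\le2\eta zj\,z^{-3j}.
\]
These bounds sum to at most $3\eta z^{-2}=z^{-2}\ln z$. Outside the union of these events, taking $j=\lceil s/m\rceil$ shows that $Q(s)\le9(1+s/m)$ for all $s\le T$.

Let $Z$ be the least $z\ge e^3$ for which this last property holds. Then
\[
\E Z\le e^3+\int_{e^3}^\infty z^{-2}\ln z\,dz=e^3+4e^{-3}<21 .
\]
Also $S(a)-S(s)\le9(1+s/m)+Z(s-a)/m$, and \eqref{eq:bias} finishes the proof.
\end{proof}

\subsection{Policy Regret}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n_i$ be the final pull counts, let $\lambda=\max_iI_i(n_i)\le1$, and let $X_i,Z_i$ be as in Lemma~\ref{lem:noise}. Indices never increase, and each pull goes to a largest index. Hence
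\[
I_i(n_i)\le\lambda\ \text{ for all }i,\qquad I_i(n_i-1)\ge\lambda\ \text{ whenever }n_i\ge1 .
\]
Since $\sum_in_i=\sum_in_i^*$, we have $\OPT_T-r_T=\sum_i\big(H_i^\lambda(n_i^*)-H_i^\lambda(n_i)\big)$.

\emph{Pulling too long.} Suppose $n_i\ge1$ and put $s=n_i-1$. For $a<s$, the inequality $I_i(s)\ge\lambda$ gives $H_i^\lambda(a)-H_i^\lambda(s)\le w(s)+\err_i(a,s)$. The last pull lowers the surplus by at most $1$. So
\begin{equation}\label{eq:long}
\bar H_i^\lambda(n_i)-H_i^\lambda(n_i)\le w(n_i)+c\,(X_i+5n_i/m)+1 .
\end{equation}
This also holds when $n_i=0$.

\emph{Leaving too early.} We claim that
\begin{equation}\label{eq:early}
H_i^\lambda(n_i^*)-\bar H_i^\lambda(n_i)\le G_{f_i}(\rho)\,u(n_i^*)+cZ_in_i^*/m .
\end{equation}
If $\lambda=1$, the left side is at most $0$. Otherwise $I_i(n_i)\le\lambda<1$, so there are $a<s\le n_i$ with
\[
F_i(s)-F_i(a)+\err_i(a,s)+w(s)\le\lambda(s-a).
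\]
Put $\mu=\lambda+cZ_i/m$. Lemma~\ref{lem:noise} and the definition of $w$ give $H_i^\mu(a)-H_i^\mu(s)>\rho\,u(s)$. Therefore
\[
H_i^\mu(n_i^*)\le\bar H_i^\mu(s)+G_{f_i}(\rho)\,u(n_i^*),
\]
by \eqref{eq:G} if $n_i^*\ge s$ and trivially otherwise. Since $\bar H_i^\mu(s)\le\bar H_i^\lambda(n_i)$ and $H_i^\lambda(n_i^*)=H_i^\mu(n_i^*)+cZ_in_i^*/m$, the claim follows.

Add \eqref{eq:long} and \eqref{eq:early}, sum over arms and take expectations. The $n_i^*$ are deterministic, $\sum_iu(n_i)=\sum_iu(n_i^*)=2$, and $T/m=N$. The regret is thus at most
\[
2\rho+2\max_iG_{f_i}(\rho)+(20+2+5+1+21)\,cN,
\]
and $cN=N+\sigma\sqrt{NT}$.
\end{proof}

\begin{lemma}\label{lem:dilemma}
Suppose $G_f(\rho)>\rho>0$. Let $T'=2T$, or let $T'=T$ if $f$ is single-peaked. At horizon $T'$, every policy has regret at least $\rho/3$ on some noise-free instance made of constants and plateaus of $f$.
\end{lemma}

\begin{proof}
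There are $\lambda$ and $n\le b\le T$ such that, with $h=\bar H^\lambda(n)$,
\[
\delta:=h-H^\lambda(n)>\rho\,u(n),\qquad H^\lambda(b)-h>\rho\,u(b).
\]
Take the least $n$ that satisfies the first inequality. This can only decrease $h$, so the second inequality is preserved. The dip strictly increases at step $n$, so $f(n)<\lambda$. Choose $a<n$ with $H^\lambda(a)=h$.

Note that $b>n$, and let $s$ maximize $f$ on $\{n+1,\dots,b\}$. Then $f(s)-\lambda>\rho\,u(b)/b>\rho/T$. In particular $0<\lambda<1$. If $f$ is single-peaked, $f(n)<f(s)$ forces $f$ to be nondecreasing up to $n$, and so $a=0$.

Consider $f^-=f^{[n]}$ and $f^+=f^{[s]}$, which agree on their first $n$ pulls. The surplus of $f^-$ is always at most $h$, and is at most $h-\delta$ from pull $n$ on. Since $f^+\ge f$ up to $b$ and $f^+>\lambda+\rho/T$ afterwards, the surplus of $f^+$ after $T$ pulls is at least $h+\rho b/T+(T-b)\rho/T=h+\rho$.

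Let $k=\min\{N-1,\lfloor T/n\rfloor\}\ge1$. Then $k\,u(n)\ge\frac12$, so $k\delta\ge\rho/2$. In the base instance, arms $1,\dots,k$ have curve $f^-$ and the others are constant at $\lambda$. Since $ka\le T'$, its optimum is $\lambda T'+kh$. Let $p_i$ be the probability that the policy pulls arm $i$ at least $n$ times in this instance. The regret is at least $\delta\sum_{i\le k}p_i$, which is at least $\rho/3$ if $p_i\ge\frac23$ for all $i\le k$.

Otherwise, choose $i\le k$ with $p_i<\frac23$ and give arm $i$ the curve $f^+$. Since $T+(k-1)a\le T'$, the optimum is now at least $\lambda T'+kh+\rho$. The observations are unchanged until arm $i$ has been pulled $n$ times. So with probability more than $\frac13$ it is pulled fewer than $n$ times, and the policy then earns at most $\lambda T'+kh$. No policy ever earns more than the optimum, so the regret is at least $\rho/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
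The upper bound follows from Theorem~\ref{thm:upper} with the minimizing $\rho$, and from the trivial bound $T$. For every $0<\rho<D_T/2$, some $f\in\cF$ has $G_f(\rho)>\rho$. Lemma~\ref{lem:dilemma} therefore gives the lower bound $D_T/6$.

The bound $R_T^*\ge V_T/16$ uses only constant curves and is standard~\cite{auer}. Give a uniformly random arm the value $\Delta$ and the others the value $0$. With $\Delta=1$ and no noise, the good arm is found by round $t$ with probability at most $t/N$. The regret is then at least $\sum_{t\le\min\{T,N\}}(1-t/N)\ge\frac14\min\{T,N\}$.

For $\sigma>0$, use Gaussian noise and $\Delta=\min\{1,\frac\sigma2\sqrt{N/T}\}$. Compare with the all-zero instance by the chain rule, Pinsker's inequality and Jensen's inequality. The good arm is pulled at most $T/N+T\frac{\Delta}{2\sigma}\sqrt{T/N}\le\frac34T$ times in expectation. The regret is then at least $\Delta T/4\ge\frac18\min\{T,\sigma\sqrt{NT}\}$.

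The larger of these two bounds is at least $V_T/16$. The same argument applies at horizon $2T$, and $V_{2T}\ge V_T$.
\end{proof}

\subsection{Competitive Ratios}

Theorems~\ref{thm:sfe} and~\ref{thm:hide} are trivial when $\Lambda_T=0$. In their proofs we assume $\Lambda_T>0$, fix $\lambda=\Lambda_T/T$, and drop it from the notation.

\begin{proof}[Proof of Theorem~\ref{thm:sfe}]
Let $L=4\ln(eN)$, and let $d_i$ be the number of $n\in\{1,\dots,T\}$ with $P_i(n)\ge U_i$. These $n$ form an initial segment, and the $d_i$ are independent. By continuity and monotonicity in the price, $J_i\ge\lambda$ exactly when $n_i<d_i$. So \SFE{} makes the first $d_i$ pulls of every arm before any other pull.

Write $\beta_i=B_i(T)=T/N+W_{f_i}/\lambda$. Then $\sum_i\beta_i=2T$ and $P_i(n)\le\min\{1,\beta_i/n\}$. Since $\beta_i\ge T/N$,
\[
\E d_i=\frac1L\sum_{n=1}^TP_i(n)\le\frac1L\int_0^T\min\{1,\beta_i/x\}\,dx\le\frac{\beta_i\ln(eN)}L=\frac{\beta_i}4 .
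\]
Hence $\E\sum_id_i\le T/2$. For each $i$, the event $\sum_{j\ne i}d_j\le T$ has probability at least $\frac12$ and is independent of $d_i$. On this event arm $i$ receives its $d_i\le T$ pulls within $2T$ rounds. Rewards are nonnegative, so
\[
\E r_{2T}\ge\frac12\sum_i\E F_i(d_i)=\frac1{2L}\sum_iW_{f_i}=\frac{\Lambda_T}{2L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
We build one group of arms for each curve $f$ in the list.

\emph{Step 1: the instance.} Call $n\in\{1,\dots,T-1\}$ a \emph{cut} if $P(n+1)<P(n)$. At a cut, $P(n+1)=B(n)/(n+1)$, so $B(n)<(n+1)P(n)$. Since $B(n-1)\ge nP(n)$, recursion \eqref{eq:rec} shows that $f(n)<\lambda$ at every cut.

Let $\tau_1<\dots<\tau_{g-1}$ be the cuts, and put $\tau_0=0$, $\tau_g=T$ and $b_j=B(\tau_j)$. For $1\le j\le g$ define
\[
x_j=b_g/b_j\ge1,\qquad M_j=\lceil x_j/3\rceil .
\]
Both sequences are nonincreasing, $M_g=1$, and $x_j/3\le M_j\le1+(x_j-1)/2\le x_j$. The group has one arm of \emph{level} $g$, with curve $f$. For each $1\le j<g$ it has $M_j-M_{j+1}$ arms of level $j$, with curve $f^{[\tau_j]}$.

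Since $x_1\le b_g/b_0=1+NW_f/\Lambda_T$, the group has size $M_1\le1+NW_f/(2\Lambda_T)$. All groups together have at most $k+N/2\le N$ arms. Fill the remaining places with zero curves.

Call the $n$-th pull of a level-$j$ arm \emph{genuine} if $n\le\tau_j$. A genuine pull earns $f(n)$, and every other pull earns less than $\lambda$. For $\tau_{j-1}<n\le\tau_j$ write $x(n)=x_j$ and $M(n)=M_j$. Exactly $M(n)$ arms of the group have a genuine $n$-th pull.

\emph{Step 2: a bound on every prefix.} On $(\tau_{j-1},\tau_j]$ the function $P$ is constant, with value $p_j$, say. Here $p_1=\min\{1,T/N\}$, and $p_j=b_{j-1}/(\tau_{j-1}+1)$ for $j\ge2$. By \eqref{eq:rec}, the total of $f$ over this segment is $R_j=\lambda(b_j-b_{j-1})/p_j$. Therefore
\[
x_1R_1\le\frac{\lambda(b_g-b_0)}{p_1}=\frac{W_f}{p_1},\qquad
x_jR_j=\lambda(\tau_{j-1}+1)(x_{j-1}-x_j)\quad(j\ge2).
\]
Let $\tau_{l-1}<n\le\tau_l$. Summation by parts gives
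\[
\sum_{j=1}^{l-1}\tau_j(x_j-x_{j+1})=\sum_{s\le\tau_{l-1}}(x(s)-x_l)\le\sum_{s\le n}x(s).
\]
Also $\sum_{s\le n}x(s)f(s)\le\sum_{j\le l}x_jR_j$, and $\tau_j+1\le2\tau_j$ for $j\ge1$. Together these give
\begin{equation}\label{eq:prefix}
\sum_{s\le n}x(s)\big(f(s)-2\lambda\big)\le W_f/p_1\qquad\text{for all }n\le T .
\end{equation}

\emph{Step 3: a policy cannot single out high levels.} Fix a policy and label the arms uniformly at random. Let $A(n)$ be the expected number of genuine $n$-th pulls made in the group, and let $q(n)=A(n)/M(n)$. The policy tries at most $T$ distinct arms, and each new arm is uniform among the untried ones. So any given member of the group is tried with probability at most $p_1$, and $q(n)\le p_1$. We claim that
\begin{equation}\label{eq:urn}
q(n')\le4q(n)\qquad\text{for }n\le n'\le T .
\end{equation}

Write $M=M(n)$ and $M'=M(n')$. Condition on the policy's internal randomness, on the set of labels of the $M$ arms whose $n$-th pull is genuine, and on the curves at all other labels. These $M$ arms give identical rewards on their first $n$ pulls. List those that receive an $n$-th pull in the order in which they receive it. If $\nu$ is the length of the list, then $\E\nu=A(n)$. Call an arm \emph{marked} if its $n'$-th pull is genuine.

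Consider the moment at which the $l$-th arm enters the list. Given the history and the levels of the first $l-1$ entries, the remaining levels are uniformly permuted among the remaining $M-l+1$ arms. So the $l$-th entry is marked with conditional probability at most $M'/(M-l+1)$. The entries with $l\le M/2$ therefore contain at most $(2M'/M)\,\E\nu$ marked arms in expectation. The later entries contain at most $M'\Pr(\nu>M/2)\le(2M'/M)\,\E\nu$. Every genuine $n'$-th pull belongs to a marked entry, so $A(n')\le4(M'/M)A(n)$. This is \eqref{eq:urn}.

\emph{Step 4: summing up.} Let $\bar q(n)=\max_{n\le n'\le T}q(n')$. This function is nonincreasing, with $q\le\bar q\le4q$ and $\bar q(1)\le p_1$. It is thus a nonnegative combination of indicators of prefixes, with total weight at most $p_1$. By \eqref{eq:prefix}, the expected reward from genuine pulls in the group is
\[
\sum_nA(n)f(n)\le\sum_n\bar q(n)x(n)f(n)\le W_f+2\lambda\sum_n\bar q(n)x(n)\le W_f+24\lambda\sum_nA(n).
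\]
Sum over the groups. There are $T$ pulls in all, and those that are not genuine earn less than $\lambda$. Hence $\E r_T\le\sum_{i\le k}W_{f_i}+24\lambda T=25\Lambda_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Given $\ff\in\cF^N$, keep the $\lfloor N/2\rfloor\ge N/3$ arms with the largest $F_i(n_i^*)$ and apply Theorem~\ref{thm:hide} to them. Every labeling of the resulting instance lies in $\cF^N$ and has optimum at least $\OPT_T(\ff)/3$. Every policy earns at most $25\Lambda_T(\ff)$ in expectation on some labeling. Therefore $\OPT_T(\ff)\le75\,C_T^*(\cF)\,\Lambda_T(\ff)$, and Theorem~\ref{thm:sfe} gives \eqref{eq:univ}.

For the converse we may assume $N>4$. For each integer $n\in[T/N,T/2]$, let $\mathcal S_n$ consist of the constants and the step curve $s\mapsto\mathbf 1[s\ge n]$. This class is plateau-closed. To bound its ratio, toss a fair coin.
\begin{itemize}
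\item On heads, pull each arm once and commit to the best. If there is no step arm, this earns at least $\OPT_T/2$.
\item On tails, pull $\lfloor T/(2n)\rfloor$ distinct random arms $n$ times each, and commit to one with the highest last reward. If there is a step arm, this earns at least $T/2$ with probability at least $T/(4nN)$.
\end{itemize}
Hence $C_T^*(\mathcal S_n)\le16nN/T$.

Now run any policy for $2T$ rounds on the all-zero instance. Let $p(n)$ be the probability that a uniformly random arm is pulled at least $n$ times, so that $\sum_{n\ge1}p(n)=2T/N$. If that arm is given the step curve of $\mathcal S_n$, then $\OPT_T\ge T/2$, while the policy earns at most $2Tp(n)$ in expectation. So \eqref{eq:univ} forces $p(n)\ge T/(64KnN)$. The sum of $1/n$ over the integers in $[T/N,T/2]$ is at least $\ln(N/4)$, and therefore $K\ge\ln(N/4)/128$.
\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
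By Theorem~\ref{thm:upper}, it suffices to show that $G_f(\sqrt T)=o(T)$ when $f(n)\to v$. Fix $\epsilon>0$ and $n_0$ with $|f(n)-v|\le\epsilon$ for all $n>n_0$, and let $\sqrt T/N>n_0$. At a price $\lambda\ge1$ the surplus never increases. At a price $\lambda<1$, a dip at $n$ that is deeper than $n_0$ requires $n>n_0$ and $\lambda>v-\epsilon$. Then $H^\lambda(b)-\bar H^\lambda(n)\le2\epsilon b\le2\epsilon T\,u(b)$. So $G_f(\sqrt T)\le2\epsilon T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Suppose $f(s)-f(r)\le\phi(r)$ for all $s>r$, where $\phi\ge0$. If $H^\lambda(b)>\bar H^\lambda(n)$, then $f(s)>\lambda$ for some $s>n$. So $\lambda-f(r)\le\phi(r)$ for all $r\le n$, and the dip at $n$ is at most $\sum_{r\le n}\phi(r)$. Hence
\[
G_f(\rho)=0\qquad\text{for }\rho=\max_{n\le T}\frac1{u(n)}\sum_{r\le n}\phi(r).
\]
In the three cases take $\phi=0$, $\phi(r)=\mathbf 1[r\le\bar m]$ and $\phi(r)=r^{-\alpha}$. This gives $D_T=0$, $D_T\le N\bar m$ and $D_T\le N^\alpha T^{1-\alpha}/(1-\alpha)$. The last bound uses $u(n)\ge N^{-\alpha}(n/T)^{1-\alpha}$.

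For the lower bounds, consider the nondecreasing concave ramp $f(s)=\theta\min\{1,s/\ell\}$, where $8\le\ell\le T$, at price $\lambda=\theta/4$. At $n=\lfloor\ell/8\rfloor$ we have $\bar H^\lambda(n)=0$, and the dip is at least $\theta\ell/128$. Also $H^\lambda(\ell)\ge\theta\ell/4$. So any class containing this ramp has
\[
D_T\ge\frac{\theta\ell}{128\,u(\ell)}\ge\frac{\theta\min\{N\ell,T\}}{256}.
\]
Take $\ell=\bar m$ and $\theta=1$ in the second case, and $\ell=\lfloor T/N\rfloor$ and $\theta=\ell^{-\alpha}$ in the third. In all three cases, apply the lower bound of Theorem~\ref{thm:minimax} at horizon $T$ to the single-peaked members of the class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
\emph{A growth bound.} A single-peaked curve satisfies $(n-1)f(s)\ge(s-1)f(n)$ for $1\le s\le n$. This follows from concavity and $f(1)\ge0$ up to the tipping point, and from monotonicity beyond it. Summing gives $F(s)\ge\binom s2f(s+1)/s$, so $F(s)/\binom s2$ is nonincreasing for $s\ge2$. Hence
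\begin{equation}\label{eq:growth}
F(s)\ge\frac{s^2}{2n^2}F(n)\qquad\text{for }2\le s\le n .
\end{equation}

\emph{The policy.} If $T<8$, play one uniformly random arm throughout. Since $\OPT_T\le\sum_iF_i(T)$, the ratio is at most $N\le8N/T$. For $T\ge8$ let
\[
k=\min\{\lfloor\sqrt N\rfloor,\lfloor T/8\rfloor\},\qquad \ell=\lfloor T/(4k)\rfloor\ge\max\{2,\,T/(8k)\}.
\]
Draw a uniformly random set $\mathcal S$ of $k$ arms and pull each of them $\ell$ times. Afterwards, always pull an arm of $\mathcal S$ with the highest average reward so far.

For the analysis, let $\lambda=\ell\,\OPT_T/(4T^2)$. Let $d_i$ be the first $n\ge\ell$ with $F_i(n)<\lambda n$, or $\infty$ if there is none. An arm with $\ell\le n_j<d_j$ pulls has average at least $\lambda$, and an arm with exactly $d_i$ pulls has average below $\lambda$. So no arm exceeds its limit $d_i$ while another arm of $\mathcal S$ is below its own.

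\emph{First case: $\sum_{i\in\mathcal S}d_i>T/2$ with probability at least $\frac12$.} On this event the first $\lceil T/2\rceil$ pulls respect all limits, and at least $T/4$ of them come after the initial phase. An arm that receives $y\ge1$ of these later pulls earns at least $F_i(\ell+y-1)\ge\lambda y$. Therefore
\[
\E r_T\ge\frac{\lambda T}8\ge\frac{\OPT_T}{256k}\ge\frac{\OPT_T}{256\sqrt N}.
\]

\emph{Second case: $\sum_{i\in\mathcal S}d_i\le T/2$ with probability at least $\frac12$.} Call arm $i$ \emph{strong} if $n_i^*\ge1$ and $F_i(n_i^*)\ge n_i^*\OPT_T/(2T)$. Strong arms contribute at least half of $\OPT_T$. For a strong arm, \eqref{eq:growth} gives $F_i(s)\ge\lambda s$ whenever $\ell\le s\le n_i^*$, so $d_i\ge n_i^*$.

Given $i\in\mathcal S$, the rest of $\mathcal S$ is a uniform $(k-1)$-subset of the other arms. Such a subset can be obtained from an unconditioned sample by deleting $i$ if it is present and a random element otherwise. So with probability at least $k/(2N)$, arm $i$ is sampled and the limits of the other sampled arms sum to at most $T/2$. Arm $i$ then receives at least $\min\{n_i^*,\lceil T/2\rceil\}$ pulls, and by \eqref{eq:growth} it earns at least $F_i(n_i^*)/8$. Summing over strong arms and using $k\ge\min\{\sqrt N/2,\,T/16\}$,
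\[
\E r_T\ge\frac{k\,\OPT_T}{32N}\ge\frac{\OPT_T}{512\max\{\sqrt N,\,N/T\}} .
\]

\emph{Lower bound.} This part is known~\cite{blum,li}, and we include it for completeness. Give a uniformly random arm the curve $\min\{n,T\}/T$, and give the others the curve $\min\{n,s\}/T$, where $s=\lfloor T/\sqrt N\rfloor$. Then $\OPT_T\ge T/2$. All arms look the same for their first $s$ pulls, so the good arm receives more than $s$ pulls with probability at most $T/(N(s+1))$. Otherwise every reward is at most $s/T$. Hence $\E r_T\le s+T^2/(N(s+1))$. This is at most $2T/\sqrt N$, and it equals $T^2/N$ when $T<\sqrt N$. In both cases the ratio is at least $\frac14\max\{\sqrt N,\,N/T\}$.
\end{proof}

\end{document}
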